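# Learning the Shadow Price in Personalized Dynamic Pricing with an Inventory Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells a fixed stock to $M$ observable consumer types. Each type has traffic $n$ and an unknown demand function of smoothness $\beta\ge2$. We ask how accurately the firm can learn the shadow price of its stock while losing at most $R$ in revenue. For $M$ at most polynomial in $n$ and $R\ge M\sqrt n$, the minimax error is, up to logarithmic factors,
$$\max\Big\{R^{-1/2},\ (nM)^{-\frac{\beta-1}{2\beta}},\ (nR)^{-\frac{\beta-1}{2\beta+2}},\ n^{-\frac{(\beta-1)^2}{2\beta}}\Big\}.$$
Under the usual assumption $\beta=2$, neither more types nor more exploration improves on $n^{-1/4}$. For smoother demand, the dual solution can be learned polynomially faster than any individual optimal price, but the gain from pooling types eventually stops.

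## 1. Introduction

When several consumer types share one stock, their optimal prices are tied together by one number, the shadow price of inventory. This number has uses beyond the current prices. It is the threshold for accepting an outside order, and it measures what additional capacity would be worth.

Chen and Gallego (2018) study personalized pricing with unknown demand and make the shadow price an explicit target of learning. For a fixed number of types, their algorithm loses about $\sqrt n$ in revenue and locates the shadow price to within about $n^{-1/4}$. This is also the precision it reaches for each price. Yet every type carries information about the same shadow price, so one might expect the errors to average out over many types.

In this paper we ask whether they do, and at what cost in revenue. We answer both questions up to logarithmic factors.

### 1.1 Contributions and Insights

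We prove a lower bound for all adaptive policies and give an algorithm that matches it, with constants independent of $M$. The first two terms of the rate have counterparts for a single demand function. To our knowledge, the last two terms and the attainability of the whole rate are new. The result has three consequences.

- **Under standard assumptions, pooling does not help.** For $\beta=2$ the rate is $n^{-1/4}$ for every $M$ and $R$. The exponent obtained by Chen and Gallego cannot be improved even by a firm that ignores revenue.
- **With smoother demand, pooling helps up to a limit.** Without a revenue constraint, $M$ different types are as informative as $\min\{M,n^{\beta-2}\}$ identical ones. For $\beta=3$, an individual price can be learned to $n^{-1/3}$ and the shadow price to $n^{-2/3}$, but no further.
- **High precision has a second cost.** Fine features of a type's demand reveal something about the shadow price only after that type's optimal price has been located. Paying for this localization produces the term in $nR$. It also leads our algorithm to concentrate its experiments on a random subset of types.

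### 1.2 Literature Review

Nonparametric pricing with limited inventory was studied by Besbes and Zeevi (2009) and Wang et al. (2014). We use the model of Chen and Gallego (2018), and our last stage is their method of clearing stock by mixing two price vectors. Miao and Wang (2024) obtain square-root regret for networks by a primal-dual method. In these papers the criterion is regret, and dual estimates are a means to it.

A second literature weighs regret against inference. Simchi-Levi and Wang (2023) do so for price elasticity in a linear model, and Ao et al. (2026) for demand at a prespecified price under resource constraints. Our term $R^{-1/2}$ is a trade-off of this kind. Its proof uses the uninformative-price idea of Broder and Rusmevichientong (2012). The exponent $(\beta-1)/(2\beta)$ is that of Polyak and Tsybakov (1990) for locating the optimum of one function; see also Akhavan et al. (2020).

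Estimating one number in the presence of many nuisance parameters is the problem of Neyman and Scott (1948). Unbiased estimation of polynomial approximations and moment-matching priors come from functional estimation (Lepski et al., 1999; Cai and Low, 2011). Our truncation of products across scales follows Smolyak (1963) and Robins et al. (2008). The new difficulty is that observations are chosen adaptively and cost revenue. A policy can defeat moment matching on any types it chooses to pay for, and the lower bound must account for this.

## 2. Problem Formulation

The season is $[0,1]$. Type $m\in\{1,\dots,M\}$ buys according to a Poisson process with controlled intensity $nd_m(P_m(t))$. The price $P_m(t)$ lies in $\mathcal I=[\underline p,\overline p]\subset[0,\infty)$ or equals a choke price $p_\infty$, at which demand is zero. Cumulative sales $Y(t)$ cannot exceed the stock $nMc$.

### 2.1 The Full-information Benchmark

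Fix $\beta\ge2$ and let $k=\lceil\beta\rceil-1$. The marginal revenue of type $m$ at price $p$ is $\varphi_m(p)=p+d_m(p)/d_m'(p)$.

**Assumption 1.** On $\mathcal I$, we have $d_m\ge0$, $d_m'\le-1/L$, $|d_m^{(j)}|\le L$ for $0\le j\le k$, and $|d_m^{(k)}(p)-d_m^{(k)}(q)|\le L|p-q|^{\beta-k}$. The difference quotients of $\varphi_m$ lie in $[1/L,L]$.

**Assumption 2.** There are $z^*\ge0$ and prices $p_m^*\in\mathcal I$, at distance at least $1/L$ from its endpoints, such that
$$\varphi_m(p_m^*)=z^*\ \text{ for all }m,\qquad \frac1M\sum_md_m(p_m^*)=c.\tag{1}$$

The condition on $\varphi_m$ says that revenue is smooth and strongly concave in the demand rate. The case $\beta=2$ corresponds to the setting of Chen and Gallego. An *instance* is a family $(d_m)$ satisfying both assumptions. The prices $p_m^*$ solve its fluid problem, and $z^*$ is the dual solution, or shadow price.

For $z$ near $z^*$, define
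$$\mathcal P_m(z)=\varphi_m^{-1}(z),\qquad \Lambda(z)=\frac1M\sum_md_m(\mathcal P_m(z)).$$
Then $\Lambda(z^*)=c$, and the difference quotients of $\Lambda$ lie in $[-L^2,-L^{-2}]$.

We assume $M\le n^A$ for an arbitrary fixed $A$, and take $L$ sufficiently large in terms of $\mathcal I$ and $c$. Constants $C$ depend only on $\beta,L,\mathcal I,c,A$. Throughout, $n$ exceeds such a constant.

### 2.2 The Learning Policy and the Target Precision

A policy sets prices predictably, possibly using randomization, and finally reports an estimate $\hat z$. It knows everything except the functions $d_m$. Its regret is the fluid revenue $n\sum_mp_m^*d_m(p_m^*)$ minus its expected revenue. Thus
$$\mathrm{Reg}=n\sum_m\mathsf E\int_0^1\ell_m(P_m(t))\,dt+z^*\,\mathsf E[nMc-Y(1)],\tag{2}$$
where $\ell_m(p)=(p_m^*-z^*)d_m(p_m^*)-(p-z^*)d_m(p)$ and $\ell_m(p_\infty)\ge0$. Since $\ell_m'=-d_m'(\varphi_m-z^*)$, the loss $\ell_m(p)$ is within constant factors of $(p-p_m^*)^2$ on $\mathcal I$.

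We consider regret budgets $R\in[M\sqrt n,\infty]$. The smallest budget allows $\sqrt n$ per type, the order of Chen and Gallego's guarantee. The target precision is
$$\delta(n,M,R)=\max\Big\{R^{-1/2},\ (nM)^{-\frac{\beta-1}{2\beta}},\ (nR)^{-\frac{\beta-1}{2\beta+2}},\ n^{-\frac{(\beta-1)^2}{2\beta}}\Big\}.\tag{3}$$

## 3. The Learning Algorithm

### 3.1 The Intuition

To find $z^*$, the firm must estimate the average $\Lambda(z)$. Averaging over types reduces noise but leaves bias, and an estimated optimum is biased because it is a nonlinear function of the data.

The algorithm therefore first localizes the optimal prices. Near them, $d_m(\mathcal P_m(z))$ is almost a polynomial in the derivatives of $d_m$, and products can be estimated from independent experiments. Derivatives estimated on fine price grids are very noisy, so we split them into contributions from successive grids. We discard the products whose factors are jointly too fine to matter.

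### 3.2 Description of the Algorithm

Holding a price for time $E/n$ is called testing it with *exposure* $E$. The sales divided by $E$ estimate demand without bias and with variance at most $L/E$. Put
$$N=n/(\log n)^2,\qquad \varepsilon_N=N^{-(\beta-1)/(2\beta)}.$$

A *market* consists of a set $S$ of types satisfying Assumption 1 and a capacity per type $c_S$. We require the analogue of (1) to have a solution $(z^S,p_m^S)$ with prices at distance at least $1/(2L)$ from the endpoints. The sign of $z^S$ is unrestricted. We write $\Lambda_S$ for the corresponding average demand.

The two subroutines below take parameters satisfying
$$\varepsilon_N\le\varepsilon\le N^{-1/4},\qquad \varepsilon\le h\le H:=\varepsilon^{1/(\beta-1)}.\tag{4}$$
The constants $G,C_1,C_2$ are chosen sufficiently large.

**Localize$(S,c_S,\varepsilon)$.** Give each type an arbitrary center in $\mathcal I$. Start with the largest spacing $w=2^iH$ not exceeding $\min\{1,(\overline p-\underline p)/(k+1)\}$. Halve $w$ after each phase, and finish with the phase $w=H$. A phase has two steps.

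1. For each type, test the points of $(\underline p+w\mathbb Z)\cap\mathcal I$ within $Gw$ of its center, each with exposure $C_1w^{-2\beta}\log n$. Allow $2G+1$ time slots, and charge the center in unused slots.
2. Choose a market $(\tilde d_m)_{m\in S}$ with capacity $c_S$ that fits all these estimates to within $2w^\beta$. Let $(\tilde z,\tilde p_m)$ be its solution, and use the $\tilde p_m$ as the new centers.

For measurability, take the first fit in a fixed countable family of markets that is dense in the uniform norm. The output is the last fitted market.

**Refine$(\varepsilon,h)$.** This subroutine follows Localize and is used only when $\beta>2$. Fix a type and omit its index. Put
$$a=\tilde p,\qquad \tilde v=(\tilde d^{(j)}(a))_{j=0}^k,\qquad \gamma=2\tilde v_1+(a-\tilde z)\tilde v_2.$$
For $v\in\mathbb R^{k+1}$, let $T_v(p)=\sum_jv_j(p-a)^j/j!$. Starting from $a_0=a$, define
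$$a_{i+1}=a_i-\frac{T_v(a_i)+(a_i-z)T_v'(a_i)}{\gamma},\qquad F(z,v)=T_v(a_k).\tag{5}$$
This is a Newton iteration with fixed slope. Hence $F$ is a known polynomial, of degree at most some $D=D(\beta)$.

Let $w_i=2^{-i}H$ for $0\le i\le I$, where $I$ is the largest index with $w_I\ge h$. For each $i$ and each repetition $l=1,\dots,D$, test the prices $a,a+w_i,\dots,a+kw_i$, each with exposure
$$E_i=\min\{N,(\varepsilon w_i)^{-2}\}.$$
Interpolate the estimates by a polynomial of degree $k$, and let $\hat v^{i,l}$ be its vector of derivatives at $a$. Set $\hat v^{-1,l}=\tilde v$.

Expand $F$ in powers of $z-\tilde z$ and $v-\tilde v$. Obtain $\hat F(z)$ by making the following replacement in each monomial:
$$\prod_{l=1}^q(v-\tilde v)_{j_l}\quad\longrightarrow\quad\sum_{\substack{i_1,\dots,i_q\ge0\\ i_1+\dots+i_q\le I}}\ \prod_{l=1}^q\big(\hat v^{i_l,l}-\hat v^{i_l-1,l}\big)_{j_l}.\tag{6}$$
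Let $\hat\Lambda$ be the average of $\hat F$ over $S$. Return a minimizer $\hat z$ of $|\hat\Lambda(z)-c_S|$ over $|z-\tilde z|\le C_0\varepsilon$, where $C_0$ is given by Lemma 2.

**Algorithm 1.**

1. *Pilot.* Run Localize on all types with capacity $c$ and precision $N^{-1/4}$. Denote its output by $d_m^\circ,p_m^\circ,z^\circ$.
2. *Test market.* If $\beta=2$, report $z^\circ$ and skip this stage. Otherwise draw a uniformly random set $S$ of $K$ types, and put $c_S=K^{-1}\sum_{m\in S}d_m^\circ(p_m^\circ)$. Run Localize$(S,c_S,\varepsilon)$ and Refine$(\varepsilon,h)$, and report $\hat z$. Meanwhile, types outside $S$ pay $p_m^\circ$.
3. *Clearance.* Charge each of the vectors $(p_m^\circ-\alpha)$ and $(p_m^\circ+\alpha)$ for time $1/\log n$, and estimate their total sales rates. Divide the remaining time between them so that the estimated remaining sales equal the remaining stock.

If a step cannot be carried out or the stock runs out, the firm switches to $p_\infty$. It reports $0$ if it has no estimate yet.

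### 3.3 Choice of Parameters

For $\beta>2$, let $h=\delta(N,M,R)^{1/(\beta-1)}$ and
$$(K,\varepsilon)=\begin{cases}\big(\lceil1/(Nh^{2\beta})\rceil,\ h\big)&\text{if }h\le N^{-1/4},\\[2pt] \big(M,\ \min\{N^{-1/4},h^{\beta-1}\sqrt M\}\big)&\text{otherwise.}\end{cases}$$
Finally, set
$$Q=(M\sqrt n+K\varepsilon^{-2})\log n,\qquad \alpha=C_2\sqrt{Q/(nM)}.$$
The term $K\varepsilon^{-2}$ is omitted when $\beta=2$.

## 4. Analysis

All proofs are in Appendix B. "With high probability" means with probability $1-O(n^{-B})$, where $B=2A+2+\beta$.

### 4.1 The Upper Bound

We first run the algorithm as if sales could continue after a stock-out. Proposition 1 accounts for the difference. The first lemma shows that a market's solution is stable, uniformly in the number of types.

**Lemma 1.** Suppose two markets have the same types and capacity, and $|d_m-\tilde d_m|+|d_m'-\tilde d_m'|\le e$ at $p_m^S$ for every $m$. Then $|\tilde z-z^S|+\max_m|\tilde p_m-p_m^S|\le Ce$.

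**Lemma 2.** On any market, Localize takes time $O(1/\log n)$. With high probability,
$$|\tilde z-z^S|+\max_m|\tilde p_m-p_m^S|\le C_0\varepsilon,\qquad |(\tilde d_m-d_m)^{(j)}(\tilde p_m)|\le CH^{\beta-j}\quad(0\le j\le k),\tag{7}$$
and each type incurs $n\int(P_m-p_m^S)^2dt\le C\varepsilon^{-2}\log n$ during the subroutine.

The pilot gives the test market almost the right share of the stock.

**Lemma 3.** Condition on a pilot satisfying (7). Then $(S,c_S)$ is a market, $\max_{m\in S}|p_m^S-p_m^*|\le CN^{-1/4}$, and $\mathsf E|z^S-z^*|\le CN^{-1/4}K^{-1/2}$. If $K=M$, then $z^S=z^*$.

The next two lemmas analyze Refine. Define a scaling $\Gamma$ by $(\Gamma v)_0=v_0/\varepsilon$ and $(\Gamma v)_j=\varepsilon^{j-2}v_j$ for $j\ge1$.

**Lemma 4.** Suppose $\beta>2$ and (7) holds.

1. If $v=(d^{(j)}(a))_{j=0}^k$ and $|z-\tilde z|\le C_0\varepsilon$, then $|F(z,v)-d(\mathcal P(z))|\le C\varepsilon^{\beta-1}$.
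2. We have $F(z,v)=\tilde v_0+\varepsilon\Psi\big((z-\tilde z)/\varepsilon,\Gamma(v-\tilde v)\big)$ for a polynomial $\Psi$ with coefficients bounded by $C$.

**Lemma 5.** Condition on a history satisfying (7). Refine takes time $O(1/\log n)$, during which each type incurs $n\int(P_m-p_m^S)^2dt\le C\varepsilon^{-2}\log n$. Moreover,
$$\mathsf E|\hat z-z^S|\le C(\log n)^D\left(h^{\beta-1}+\frac{\varepsilon+1/(h\sqrt N)}{\sqrt K}\right).$$

**Proposition 1.** On every instance, Algorithm 1 has regret at most $CR\log n$, and $\mathsf E|\hat z-z^*|\le(\log n)^C\delta(n,M,R)$.

### 4.2 The Lower Bound

Fix a policy whose regret is at most $R$ on every instance. Let $\mathrm{Err}$ be the supremum of $\mathsf E|\hat z-z^*|$ over instances.

Choose an interior price $p_0>\overline p/2$ and a number $\mu\in(\overline p-p_0,p_0)$. Put $b=c/\mu$ and
$$d_0(p)=c-b(p-p_0).$$
This function is positive on $\mathcal I$. If all types have demand $d_0$, their optimal price is $p_0$ and the shadow price is $z_0=p_0-\mu>0$.

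Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Define the tilt
$$\psi_w(p)=(p-p_0)\chi((p-p_0)/w).$$
Giving all types the same tilt yields the first two terms of (3).

**Proposition 2.** $\mathrm{Err}\ge C^{-1}\max\{R^{-1/2},(nM)^{-(\beta-1)/(2\beta)}\}$.

For the other two terms, we hide the shadow price in the alignment between each type's optimal price and a small ripple in its demand. Let $M\ge2$. Let $J\asymp\log n$ be a multiple of four with $M2^{-J/2}\le1/n$. In this subsection $h>0$ is a free parameter with $Jh\le n^{-1/4}$. For a small constant $\eta>0$, put
$$u=2bh/\mu,\qquad \rho=Ju,\qquad w=(\rho/\eta)^{1/(\beta-1)},\qquad \theta_j=(j-J/2)u,$$
and, for $s=\pm1$,
$$d_{\theta,s}(p)=d_0(p)+\theta\psi_w(p)+s\eta h^\beta\sin\frac{\pi(p-p_0)}h.$$

Define two priors, indexed by $\sigma=\pm1$. Group the types in pairs, giving demand $d_0$ to any leftover type. Each pair independently draws $j\sim\mathrm{Bin}(J,1/2)$. Its members receive $d_{\theta_j,s}$ and $d_{-\theta_j,s}$, where $s=\sigma(-1)^j$. Let $\mathsf P^\sigma$ be the resulting law of the observations.

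**Lemma 6.** Every family in the support of prior $\sigma$ is an instance, and it satisfies $\sigma(z_0-z^*)\ge h^{\beta-1}/C$.

To learn $\sigma$ from a pair, the firm must learn about both $s$ and the parity of $j$. The parity stays hidden until the pair has been explored enough. Define
$$V_t=n\sum_{m\in\text{pair}}\int_0^t\psi_w(P_m(t'))^2dt',$$
with $\psi_w(p_\infty)=0$. Call the pair *exposed* if $V_1\ge\rho^{-2}$.

**Lemma 7.** For every adaptive policy,
$$\mathrm{KL}(\mathsf P^+\|\mathsf P^-)\le CJ^2nh^{2\beta}\,\mathsf E^+[\text{number of exposed pairs}]+C/n.$$

Exposing a pair costs regret of order $\rho^{-2}$, which gives the third term of (3). For small enough $h$, the season is too short to expose any pair, which gives the fourth.

**Proposition 3.**
$$\mathrm{Err}\ge\frac1{C(\log n)^{\beta-1}}\max\Big\{(nR)^{-\frac{\beta-1}{2\beta+2}},\ n^{-\frac{(\beta-1)^2}{2\beta}}\Big\}.$$

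Propositions 1–3 together give the main result.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, $1\le M\le n^A$, and $M\sqrt n\le R\le\infty$. There is a constant $C$, independent of $n$, $M$ and $R$, such that for $n\ge C$:

1. Every policy with regret at most $R$ on all instances has, on some instance,
$$\mathsf E|\hat z-z^*|\ge\frac{\delta(n,M,R)}{C(\log n)^{\beta-1}}.$$
2. On every instance, Algorithm 1 has regret at most $CR\log n$ and
$$\mathsf E|\hat z-z^*|\le(\log n)^C\,\delta(n,M,R).$$

## 5. Discussion

We omit logarithmic factors in this section.

### 5.1 The Limit of Pooling

For $R=\infty$, the rate is
$$\big(n\min\{M,n^{\beta-2}\}\big)^{-(\beta-1)/(2\beta)}.$$

Individual prices gain nothing from pooling. To see this for $M\ge2$, give two types the demands $d_0\pm\theta\psi_w$, with $w=n^{-1/(2\beta)}$ and $\theta=\eta w^{\beta-1}$. By (12) below with no ripple, $z^*$ is unchanged and their optimal prices move by order $\theta$. By (9), the divergence from the baseline is $O(\eta^2)$.

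Thus the minimax error for a given $p_m^*$ is $n^{-(\beta-1)/(2\beta)}$, which Lemma 2 attains. With enough types, the best dual error is this primal error raised to the power $\beta-1$.

### 5.2 Precision at Square-root Regret

With regret $\sqrt n$ per type, the second term of (3) is dominated by the others, and
$$\delta(n,M,M\sqrt n)=\begin{cases}n^{-1/4}M^{-1/2},&M\le n^{(\beta-2)/2},\\[2pt] (n^{3/2}M)^{-\frac{\beta-1}{2\beta+2}},&n^{(\beta-2)/2}\le M\le n^{\frac{(\beta-2)(2\beta+1)}{2\beta}},\\[2pt] n^{-\frac{(\beta-1)^2}{2\beta}},&\text{otherwise.}\end{cases}$$
In the first regime, errors average out as one would hope. In the second, the firm can afford to localize only some of the types. In the third, square-root regret already buys the best precision available to any policy.

### 5.3 Scope

Our bounds do not determine the powers of $\log n$. The algorithm needs to know $\beta$, and we make no claim about the computational cost of its fitting step. We have treated one resource and types with comparable traffic.

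## Appendix A. Table of Notations

| Notation | Meaning |
|---|---|
| $n,\ M,\ R$ | Traffic per type, number of types, regret budget |
| $\varphi_m,\ \mathcal P_m,\ \Lambda$ | Marginal revenue, its inverse, average optimal demand |
| $S,\ K,\ z^S$ | Test market, its size, its shadow price |
| $\varepsilon,\ H,\ h$ | Localization precision, coarsest and finest scales of Refine |
| $F,\ \hat F$ | Polynomial approximation of optimal demand, its estimate |
| $J,\ \theta_j,\ \rho$ | Binomial parameter, tilts, length of the range of tilts |

## Appendix B. Proofs

We first record four standard tools.

**Poisson tails.** If $X$ is Poisson with mean $\lambda$, then (Canonne, 2017)
$$\mathsf P(|X-\lambda|\ge x)\le2e^{-x^2/(2(\lambda+x))}.\tag{8}$$

**Interpolation.** Suppose $f^{(k)}$ is $(\beta-k)$-Hölder with constant $2L$. Let $T$ be the degree-$k$ interpolant of $f$ at $k+1$ points with spacing $w$, all within $(k+1)w$ of $p$. By rescaling Lagrange's formula, $T^{(j)}(p)$ is a linear combination of the interpolated values with coefficients $O(w^{-j})$. Applying this to $f$ minus its Taylor polynomial at $p$ gives $|T^{(j)}(p)-f^{(j)}(p)|\le Cw^{\beta-j}$ for $j\le k$.

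**Likelihood ratios** (Brémaud, 1981, Chapter VI). Let sales have bounded intensity $\lambda_t$, and let $f_t\ge0$ be bounded and predictable. Then
$$\Big(\prod_{\text{sales up to }t}f\Big)\exp\Big(-\int_0^t(f-1)\lambda\Big)$$
is a martingale of mean one. It is the likelihood ratio for changing the intensity to $f\lambda$. With several types, these expressions are multiplied. In particular, for demands bounded away from zero on $\mathcal I$,
$$\mathrm{KL}(\mathsf P_d\|\mathsf P_{\tilde d})\le Cn\sum_m\mathsf E_d\int_0^1(d_m-\tilde d_m)^2(P_m(t))\,dt.\tag{9}$$
The same bound holds conditionally from a stopping time onward.

For bounded predictable $g$, let $Z_t=\prod(1+g)\exp(-\int_0^tg\lambda)$. Suppose $\int_0^\tau|g|^2\lambda\le a$ for a stopping time $\tau$ and a constant $a$. Taking $f=|1+g|^2$ and $f=(1+g)^q$, respectively, gives
$$\mathsf E|Z_\tau|^2\le e^a,\qquad \mathsf EZ_\tau^q\le e^{Cq^2a}.\tag{10}$$
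The first bound allows complex $g$. The second holds for real $g$ and $q$ with $|q|\ge1$ and $|qg|\le1/2$.

**Testing.** Suppose the values of $z^*$ under two priors lie on opposite sides of an interval of length $2\Delta$. If the laws of the observations have divergence at most $1/2$, their total variation distance is at most $1/2$ by Pinsker's inequality. Comparing $\hat z$ with the midpoint of the interval gives $\mathrm{Err}\ge\Delta/4$.

### Proof of Lemma 1

The hypothesis gives $\tilde\varphi_m(p_m^S)=z^S+O(e)$. By the bounds on difference quotients, there are $a_m\in[1/L,L]$ and $b_m\in[L^{-2},L^2]$ such that
$$\tilde p_m-p_m^S=a_m(\tilde z-z^S)+O(e),\qquad \tilde d_m(\tilde p_m)-d_m(p_m^S)=-b_m(\tilde z-z^S)+O(e).$$
The left sides of the second identity sum to zero, so $|\tilde z-z^S|\le Ce$. The first identity then bounds the prices. ∎

### Proof of Lemma 2

By (8) and a union bound, for large $C_1$ every estimate in every phase is within $w^\beta$ of the truth with high probability. On this event a fit exists, and it differs from the true demand by at most $3w^\beta$ at each tested point.

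Suppose that, for every $m$, the tested points include $k+1$ consecutive grid points within $(k+1)w$ of $p_m^S$. Interpolation applied to $\tilde d_m-d_m$, followed by Lemma 1, gives
$$|\tilde z-z^S|+\max_m|\tilde p_m-p_m^S|\le C_0w^{\beta-1}\le C_0w.$$
Here $C_0$ does not depend on $G$.

Take an integer $G\ge3C_0+k+1$ large enough that the first phase covers $\mathcal I$. In each later phase, the old center is within $2C_0w$ of $p_m^S$ by induction. Hence the required grid points near $p_m^S$ are tested, and so are those near the new $\tilde p_m$. Interpolating at $\tilde p_m$ in the last phase completes (7).

All prices charged in a phase are within $Cw$ of $p_m^S$. The quadratic cost is therefore at most
$$C\sum_ww^{2-2\beta}\log n\le C\varepsilon^{-2}\log n.$$
The total exposure per type is at most $CH^{-2\beta}\log n\le CN\log n=Cn/\log n$. ∎

### Proof of Lemma 3

Let $e_m=d_m^\circ(p_m^\circ)-d_m(p_m^*)$. These numbers sum to zero, and $|e_m|\le CN^{-1/4}$ by (7). Moreover,
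$$c_S-\Lambda_S(z^*)=K^{-1}\sum_{m\in S}e_m.$$
The function $\Lambda_S$ is defined on $|z-z^*|\le L^{-2}$, with difference quotients at most $-L^{-2}$. So $\Lambda_S(z)=c_S$ has a solution satisfying $|z^S-z^*|\le L^2|K^{-1}\sum_{m\in S}e_m|$. Its prices are within $CN^{-1/4}$ of the $p_m^*$.

A sample mean drawn without replacement has variance at most $K^{-1}\max_me_m^2$. Here its expectation is zero, and it vanishes when $K=M$. ∎

### Proof of Lemma 4

The number $\gamma$ is the derivative at $a$ of $\tilde d'(p)(\tilde\varphi(p)-\tilde z)$. Thus $\gamma=\tilde d'(a)\tilde\varphi'(a)\le-L^{-2}$.

For part 1, let $f(p)=d(p)+(p-z)d'(p)$. It vanishes at $\mathcal P(z)=a+O(\varepsilon)$. For $p=a+O(\varepsilon)$, Taylor's theorem and (7) give
$$T_v(p)+(p-z)T_v'(p)=f(p)+O(\varepsilon^{\beta-1}),\qquad f'(p)=\gamma+O(H^{\beta-2}).$$
The second estimate uses $\varepsilon^{\min\{1,\beta-2\}}\le H^{\beta-2}$. By the mean value theorem,
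$$|a_{i+1}-\mathcal P(z)|\le CH^{\beta-2}|a_i-\mathcal P(z)|+C\varepsilon^{\beta-1}.$$
In particular, the iterates stay within $O(\varepsilon)$ of $a$. Since $k\ge\beta-1$, we have $H^{(\beta-2)k}\le\varepsilon^{\beta-2}$, so $|a_k-\mathcal P(z)|\le C\varepsilon^{\beta-1}$. Finally, $T_v(a_k)=d(a_k)+O(\varepsilon^\beta)$.

For part 2, put $x=\Gamma(v-\tilde v)$ and $\zeta=(z-\tilde z)/\varepsilon$. Then $v_0=\tilde v_0+\varepsilon x_0$, and $\varepsilon^{j-1}v_j=\varepsilon^{j-1}\tilde v_j+\varepsilon x_j$ for $j\ge1$. It follows that
$$\frac{T_v(a+\varepsilon y)-\tilde v_0}{\varepsilon}\quad\text{and}\quad\frac{T_v'(a+\varepsilon y)-\tilde v_1}{\varepsilon}$$
are polynomials in $(x,y)$ with bounded coefficients. Because $\tilde v_0+(a-\tilde z)\tilde v_1=0$, induction in (5) shows that each $(a_i-a)/\varepsilon$ is a polynomial in $(\zeta,x)$ with bounded coefficients. The same then holds for $(F-\tilde v_0)/\varepsilon$. ∎

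### Proof of Lemma 5

We have $I=O(\log n)$ and $E_i\le N$, which bounds the time. Prices at level $i$ are within $Cw_i$ of $p_m^S$, and $E_iw_i^2\le\varepsilon^{-2}$, which bounds the cost.

Fix a type, and let $v$ be its true derivative vector at $a$. Write $v^i=\mathsf E\hat v^{i,l}$ for $-1\le i\le I$, and set $v^{I+1}=v$. Define
$$x^i=\Gamma(v^i-v^{i-1}),\qquad \hat x^{i,l}=\Gamma(\hat v^{i,l}-\hat v^{i-1,l}).$$
Then $\Gamma(v-\tilde v)=\sum_{i=0}^{I+1}x^i$.

If $\varepsilon\le w\le1$, a vector with $j$th entry bounded by $w^{-j}$ is mapped by $\Gamma$ to a vector with entries bounded by $1/(\varepsilon w)$. Interpolation and (7) therefore give, for each coordinate $j$,
$$|x_j^i|\le C2^{-i(\beta-1)},\qquad \|\hat x_j^{i,l}\|_2\le C+\frac C{\varepsilon w_i\sqrt{E_i}}\le C\max\{1,\xi2^i\}.\tag{11}$$
Here $\|\cdot\|_2$ is the root mean square, and $\xi=1/(\varepsilon H\sqrt N)\le1$ by (4).

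Consider a product of $q\le D$ coordinates of $\Gamma(v-\tilde v)$ and its estimate (6). Different repetitions are independent. Hence the bias consists exactly of the omitted tuples in $\{0,\dots,I+1\}^q$, whose indices sum to more than $I$. By (11) and $w_I<2h$, its size is at most
$$C(I+2)^D2^{-I(\beta-1)}\le C(\log n)^Dh^{\beta-1}/\varepsilon.$$
Since $\xi\le1$, each retained tuple satisfies $\prod_l\max\{1,\xi2^{i_l}\}\le\max\{1,\xi2^I\}$. The standard deviation is therefore at most
$$C(\log n)^D\max\{1,1/(\varepsilon h\sqrt N)\}.$$

Given the history, the estimates are independent across types, so averaging divides this bound on the standard deviation by $\sqrt K$. Summing over the boundedly many monomials of $\Psi$ and applying Lemma 4 gives
$$\mathsf E\sup_{|z-\tilde z|\le C_0\varepsilon}|\hat\Lambda(z)-\Lambda_S(z)|\le C(\log n)^D\left(h^{\beta-1}+\frac{\varepsilon+1/(h\sqrt N)}{\sqrt K}\right).$$
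The interval contains $z^S$. By the choice of $\hat z$, the quantity $|\Lambda_S(\hat z)-c_S|$ is at most twice the supremum. The slope bound for $\Lambda_S$ finishes the proof. ∎

### Proof of Proposition 1

*Parameters.* Suppose $\beta>2$. The definition of $h$ gives
$$h^{-2(\beta-1)}\le R,\qquad NMh^{2\beta}\ge1,\qquad NRh^{2\beta+2}\ge1,\qquad h\ge\varepsilon_N.$$
Also $h^{\beta-1}\le N^{-1/4}$, because $R\ge\sqrt N$.

If $h\le N^{-1/4}$, then (4) holds, $K\le M$, and $K\varepsilon^{-2}\le2/(Nh^{2\beta+2})\le2R$. Furthermore, $\varepsilon\le N^{-1/4}\le1/(h\sqrt N)$ and $1/(h\sqrt{NK})\le h^{\beta-1}$.

If $h>N^{-1/4}$, then $h^{\beta-1}\le\varepsilon\le h$ and $h^{\beta-1}\sqrt M\ge\varepsilon_N$, so (4) holds. In this case $K\varepsilon^{-2}\le R$ and $z^S=z^*$. Both $\varepsilon/\sqrt M$ and $1/(h\sqrt{NM})$ are at most $h^{\beta-1}$.

*Error.* In either case, Lemmas 2, 3 and 5 bound the error by
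$$C(\log n)^Dh^{\beta-1}\le(\log n)^C\delta(n,M,R).$$
For $\beta=2$, Lemma 2 gives the bound directly. The first two stages end at a time $t_0=O(1/\log n)$, so by (8) no stock-out occurs before then with high probability. Since $\hat z$ is bounded, the exceptional events contribute $O(n^{-B})$.

*Regret.* We have $Q\le3R\log n$ and $\alpha\ge C_2N^{-1/4}$. Also $\alpha^2\le Cn^{-1/\beta}\log n$, so the clearance prices lie in $\mathcal I$. By Lemmas 2, 3 and 5, with high probability
$$n\sum_m\int_0^{t_0}(P_m-p_m^*)^2dt\le C\big(M\sqrt N\log n+K\varepsilon^{-2}\log n+nMN^{-1/2}\big)\le CQ.$$
This constant does not depend on $C_2$.

Let $t_1=t_0+2/\log n$. By Cauchy–Schwarz, the integrated sales intensity up to $t_0$ differs from $nMct_0$ by at most $C\sqrt{nMQ}=CnM\alpha/C_2$. The two clearance tests add $O(nM\alpha/\log n)$. Applying (8) to the $O(\log n)$ phases shows that the random fluctuation is $o(nM\alpha)$ with high probability. Thus the rate needed to clear the stock satisfies
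$$\nu:=\frac{nMc-Y(t_1)}{1-t_1},\qquad |\nu-nMc|\le(C/C_2+o(1))\,nM\alpha.$$

For $C_2\ge2C_0$, the rates of the two clearance vectors lie on opposite sides of $nMc$, each at distance at least $nM\alpha/(2L)$. With high probability they are estimated to within $C\sqrt{nM}\log n=o(nM\alpha)$. For large $C_2$, the rate $\nu$ therefore lies between the two estimates, and the prescribed division of time exists. Another application of (8) gives, with high probability,
$$|Y(1)-nMc|\le C\sqrt{nM}\log n\le CQ.$$

The quadratic cost of the clearance stage is at most $4nM\alpha^2=O(Q)$. Enforcing the stock limit reduces revenue by at most $\overline p(Y(1)-nMc+1)^+$. Since $Y(1)$ is dominated by a Poisson variable of mean $nML$, the exceptional events contribute $O(nMn^{-B/2})=O(1)$ by Cauchy–Schwarz. Identity (2) now gives regret $O(Q)$. ∎

### Proof of Proposition 2

Take $L$ large enough that the baseline satisfies both assumptions with strict inequalities. Let $\|\cdot\|_\beta$ be the Hölder norm, the largest of the derivative bounds and the Hölder constant in Assumption 1.

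Every family $(d_0+e_m)$ with $\max_m\|e_m\|_\beta$ below a small constant is an instance, with demands bounded away from zero. Indeed, since $\beta\ge2$, the marginal revenues change little in Lipschitz norm. The intermediate value theorem then gives a root of $\Lambda=c$ near $z_0$. We also note that, for $w\le1$,
$$\|\psi_w\|_\beta\le Cw^{1-\beta},\qquad |\psi_w(p)|\le\min\{w,|p-p_0|\}.$$

Give all types the demand $d_0+\theta\psi_w$. Their optimal price remains $p_0$, and the shadow price becomes $p_0-c/(b-\theta)$, a change of order $\theta$. By (2) and (9), the divergence from the baseline is at most $C\theta^2\min\{R,nMw^2\}$.

Apply the testing bound with $w=1$ and $\theta=\eta R^{-1/2}$, and again with $w=(nM)^{-1/(2\beta)}$ and $\theta=\eta w^{\beta-1}$. For small $\eta$, both perturbations are admissible and both divergences are at most $1/2$. ∎

### Proof of Lemma 6

The tilt and the ripple each have Hölder norm at most $C\eta$, so the families are instances for small $\eta$. Taking $\eta\le b/\mu$ also ensures $w/2\ge Jh$.

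Write $p=p_0+x$, and let $e$ denote the ripple. For $|x|\le w/2$, the condition $\varphi(p)=z_0$ and the demand at its solution are
$$2(b-\theta)x=\theta\mu+e+(\mu+x)e',\qquad d_{\theta,s}(p)=c-\frac{\theta\mu}2+\frac{e-(\mu+x)e'}2.\tag{12}$$
For $\theta=\pm\theta_j$, the intermediate value theorem gives a solution
$$x=\pm(j-J/2)h+O(\eta h+J^2h^2).$$
It lies in $|x|\le Jh$, and it is unique because $\varphi$ is increasing.

Since $J/2$ is even and $J^2h\to0$, we have $(-1)^j\cos(\pi x/h)\ge1/2$ for small $\eta$. Hence $\sigma e'\ge\pi\eta h^{\beta-1}/2$ at the solution, whereas $|e|\le\eta h^\beta$. The terms $\theta\mu/2$ in (12) cancel within each pair. Therefore $\sigma(c-\Lambda(z_0))\ge h^{\beta-1}/C$. The claim follows because $\Lambda$ is decreasing and $L^2$-Lipschitz. ∎

### Proof of Lemma 7

For a pair, let $Z_t(\theta,s)$ be the likelihood factor of its sales up to time $t$ under demands $(d_{\theta,s},d_{-\theta,s})$, relative to $(d_0,d_0)$. For each observed path, it is an entire function of $\theta$. Put
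$$\bar Z_t^\sigma=2^{-J}\sum_{j=0}^J\binom JjZ_t(\theta_j,\sigma(-1)^j),\qquad \bar r_t=\bar Z_t^-/\bar Z_t^+.$$
The pairs draw their indices independently. Consequently, even under adaptive pricing, the density of $\mathsf P^\sigma$ relative to the baseline is the product of $\bar Z_1^\sigma$ over pairs. Thus
$$\mathrm{KL}(\mathsf P^+\|\mathsf P^-)=\sum_{\text{pairs}}\mathsf E^+[-\log\bar r_1].$$

Fix a pair. From now on, $\mathsf E^+$ also averages over the indices. Let $j$ be this pair's index, let $s=(-1)^j$, and define $r_t=Z_t(\theta_j,-s)/Z_t(\theta_j,s)$. If $\mathcal F_t$ is the filtration of the observations, Bayes' rule gives $\bar r_\tau=\mathsf E^+[r_\tau\mid\mathcal F_\tau]$ at every stopping time $\tau$. We take
$$\tau=\min\{1,\inf\{t:V_t\ge\rho^{-2}\}\}.$$
The event $\mathcal E$ that the pair is exposed belongs to $\mathcal F_\tau$. Put $\kappa=\sqrt n\,h^\beta$. Since $Jh\le n^{-1/4}$, we have $\kappa\le J^{-2}$.

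*Step 1: the parity is hidden until $\tau$.* Let $\mathsf E^0$ refer to the law in which this pair has baseline demand and all other pairs follow prior $+$. Then $\mathsf E^+|1-\bar r_\tau|=\mathsf E^0|\bar Z_\tau^+-\bar Z_\tau^-|$, and
$$\bar Z_\tau^+-\bar Z_\tau^-=2^{-J}\sum_j\binom Jj(-1)^jf(\theta_j),\qquad f(\theta):=Z_\tau(\theta,1)-Z_\tau(\theta,-1).$$
The sum is a $J$th finite difference, so it equals
$$\int_{[0,u]^J}f^{(J)}(\theta_0+t_1+\dots+t_J)\,dt_1\cdots dt_J.$$
For complex $|\theta|\le2\rho$, inequality (10) and $V_\tau\le\rho^{-2}$ give
$$\mathsf E^0|Z_\tau(\theta,\pm1)|^2\le\exp\big(C(|\theta|^2\rho^{-2}+\kappa^2)\big)\le C.$$
Cauchy's formula on circles of radius $\rho$, together with Fubini's theorem, yields $\mathsf E^0|f^{(J)}(\theta)|\le CJ!\,\rho^{-J}$ for $|\theta|\le\rho/2$. Since $\rho=Ju$,
$$\mathsf E^+|1-\bar r_\tau|\le C2^{-J}J!/J^J\le C2^{-J}.\tag{13}$$

*Step 2: the ripple carries little information.* Given all the indices, $r_t$ is the likelihood ratio for a relative change of intensity of size $O(h^\beta)$. Applying (10) with $q=\pm2/\kappa$ gives
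$$\mathsf E^+\exp(2|\log r_\tau|/\kappa)\le C.\tag{14}$$
In particular, Jensen's inequality gives $\mathsf E^+\bar r_\tau^{-2}\le\mathsf E^+r_\tau^{-2}\le C$.

*Step 3: the pair is not exposed.* On $\mathcal E^c$ we have $\tau=1$. Using $-\log x\le|1-x|/x$ and Cauchy–Schwarz,
$$\mathsf E^+[-\mathbf 1_{\mathcal E^c}\log\bar r_1]\le\big(\mathsf E^+|1-\bar r_\tau|\big)^{1/2}\big(\mathsf E^+[\bar r_\tau^{-1}+\bar r_\tau^{-2}]\big)^{1/2}\le C2^{-J/2}.$$

*Step 4: the pair is exposed.* First apply Jensen's inequality given $\mathcal F_1$. Then apply (9) from time $\tau$ onward, given $\mathcal F_\tau$ and the indices. This yields
$$\mathsf E^+[-\mathbf 1_{\mathcal E}\log\bar r_1]\le\mathsf E^+[-\mathbf 1_{\mathcal E}\log r_1]\le\mathsf E^+[-\mathbf 1_{\mathcal E}\log r_\tau]+C\kappa^2\mathsf P^+(\mathcal E).$$
Next use
$$-\log r_\tau\le(1-r_\tau)+(r_\tau+r_\tau^{-1}-2).$$
Because $\mathcal E\in\mathcal F_\tau$, the first term contributes $\mathsf E^+[\mathbf 1_{\mathcal E}(1-\bar r_\tau)]\le C2^{-J}$ by (13).

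For the second term, let $y=|\log r_\tau|$. If $y\le J\kappa\le1$, the term is at most $2J^2\kappa^2$. Otherwise it is at most $e^y\le e^{2y/\kappa-J}$. By (14), its contribution is at most $2J^2\kappa^2\mathsf P^+(\mathcal E)+Ce^{-J}$.

Steps 3 and 4 together give
$$\mathsf E^+[-\log\bar r_1]\le CJ^2\kappa^2\mathsf P^+(\mathcal E)+C2^{-J/2}.$$
Summing over pairs proves the lemma. ∎

### Proof of Proposition 3

Let $h_*=\max\{n^{-(\beta-1)/(2\beta)},(nR)^{-1/(2\beta+2)}\}$. We must show that $\mathrm{Err}\ge(h_*/J)^{\beta-1}/C$.

If $h_*>n^{-1/4}$, then $nRh_*^{2\beta+2}=1$, so $h_*^{\beta-1}\le R^{-1/2}$. If $h_*\le n^{-1/4}$ and $M=1$, then $h_*^{\beta-1}\le n^{-(\beta-1)/(2\beta)}$. Proposition 2 covers both cases.

In the remaining case, use the two priors with $h=\eta'h_*/J$, where $\eta'\le1$ is a small constant chosen after $\eta$. By Lemma 6 and the testing bound, it suffices to show that $\mathrm{KL}(\mathsf P^+\|\mathsf P^-)\le1/2$.

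Suppose first that $h_*=n^{-(\beta-1)/(2\beta)}$. Every pair satisfies
$$\rho^2V_1\le2n\rho^2w^2\le Cn(Jh)^{2\beta/(\beta-1)}=C(\eta')^{2\beta/(\beta-1)}<1.$$
No pair is exposed, so the divergence is $O(1/n)$ by Lemma 7.

Suppose instead that $h_*=(nR)^{-1/(2\beta+2)}$. Lemma 1, applied to the baseline, gives $|p_m^*-p_0|\le CJh$ throughout the support of the prior. By (2),
$$\sum_{\text{pairs}}\mathsf E^+V_1\le C(R+nMJ^2h^2)\le CR,$$
where we used $Jh\le n^{-1/4}$ and $R\ge M\sqrt n$. By Markov's inequality, the expected number of exposed pairs is at most $C\rho^2R$. Lemma 7 then gives
$$\mathrm{KL}(\mathsf P^+\|\mathsf P^-)\le CJ^4nRh^{2\beta+2}+C/n\le C(\eta')^{2\beta+2}+C/n\le1/2.\qquad∎$$
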